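# Tie-Breaking Makes Persistence-informed Positional Encoding Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence diagram of a graph does not depend on how ties in the filtration are broken, but the node that receives each persistence pair does. Persistence-informed positional encoding (PiPE; Verma et al., 2025) feeds these node-level pairs back into message passing. We ask what this assignment adds to its expressivity.

We prove that it makes PiPE complete for isomorphism on every graph class that excludes a topological minor, using a number of persistence layers independent of the size of the graph. Specifically, $\Theta(\Delta)$ persistence layers are necessary and sufficient for maximum degree $\Delta$, and $\Theta(h^2)$ for graphs with no subdivision of $K_h$. The models work under adversarial tie-breaking, and their outputs are exactly invariant. Seven persistence layers already suffice for all graphs of maximum degree three, on which every level of the Weisfeiler–Leman hierarchy is incomplete.

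| Graph class | Persistence layers that suffice | Filtrations per layer | Persistence layers needed, with any number of filtrations |
|---|---|---|---|
| Maximum degree $\Delta$ | $3\Delta-2$ (Thm. 4.1) | $2\Delta^2-2\Delta+1$ | $\frac13\lfloor \Delta/15\rfloor$ (Thm. 4.4) |
| No subdivision of $K_h$ | $\frac52h^2$ (Thm. 4.2) | $n^{O(h^2)}$ | $\frac13\lfloor h^2/120\rfloor$ (Thm. 4.4) |

**Table 1.** Summary of results for graphs with at most $n$ nodes.

## 1. Introduction

Message-passing graph neural networks (GNNs) cannot separate graphs that the 1-dimensional Weisfeiler–Leman (WL) test confuses (Xu et al., 2019; Morris et al., 2019). Positional encodings and persistent homology (PH) are two standard remedies. Verma et al. (2025) combine them in PiPE. At each layer, the positional embeddings define a filtration, and its persistence pairs are used to update the embeddings. They argue that PiPE is more expressive than either ingredient, and that its random-walk version misses some pairs that 3-WL separates.

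Their analysis treats a diagram as a multiset, whereas their architecture uses more. To obtain node features, it matches the $n$ pairs of the 0-dim diagram with the $n$ nodes. When filtration values tie, this bijection involves a choice. For a constant filtration on a connected graph, for example, one node receives an infinite death time and all others die at birth. Message passing spreads this difference, and the next filtration depends on it.

*How expressive is PiPE once this bijection is taken into account, if we have no control over the choices it makes?*

The example shows that a persistence layer can single out a node, so $n$ such layers can name every node. We show that on large graph classes a constant number of them is enough, and we determine that number up to a constant factor. We make three contributions.

1. **(Mechanism)** One persistence computation elects a leader in every component of any induced subgraph that the network can describe (Section 3).
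2. **(Completeness)** With $O(\Delta)$ persistence layers, PiPE is complete on graphs of maximum degree $\Delta$. With $O(h^2)$, it is complete on graphs with no subdivision of $K_h$ (Section 4).
3. **(Optimality)** Both bounds are tight, even with unlimited message passing, unlimited filtrations per layer, and random-walk encodings of any length (Section 4.1).

## 2. Background

**Notation.** Graphs $G=(V,E,x)$ are finite and simple, with node attributes $x_v$ from a finite set. We write $G[U]$ for the subgraph induced by $U$, and call $U$ connected if $G[U]$ is. A *subdivision* of the complete graph $K_h$ consists of $h$ branch nodes joined pairwise by internally disjoint paths. A class *excludes a topological minor* if, for some $h$, none of its graphs contains such a subdivision. Examples are planar graphs, all other proper minor-closed classes, and classes of bounded degree.

### 2.1 Persistence pairs and ties

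Let $f:V\to\mathbb R$, put $f(uv)=\max\{f(u),f(v)\}$, and let $G_\alpha$ be the subgraph induced by $\{v:f(v)\le\alpha\}$. The standard algorithm sorts the nodes and the edges by $f$, breaking ties in some way, and inserts the edges in order. Each current component is represented by its earliest node.

When an edge $e$ joins two components, the later representative $v$ dies, at time $\delta(v)=f(e)$. This is the *elder rule*. All other edges are *cycle edges*, and nodes that never die have $\delta(v)=\infty$. Node $v$ receives the pair $(f(v),\delta(v))$. A cycle edge receives $(f(e),\infty)$, and every other edge receives a dummy pair. However ties are broken, the following holds.

> **(E)** For every $\alpha$, each component of $G_\alpha$ has exactly one node with $\delta(v)>\alpha$, and this node minimizes $f$ on the component.

Our upper bounds use only (E), so they apply to any implementation of the elder rule.

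### 2.2 Persistence-informed positional encoding

PiPE starts from a base encoding $p_v^0$, such as the vector of random-walk return probabilities at $v$. Layer $\ell$ computes persistence for the filtration $v\mapsto f_\ell(p_v^\ell)$. It forms a vector $r_v^\ell$ from an embedding of the pair of $v$ and a sum of embeddings of the pairs of the edges at $v$. It then sets

$$p_v^{\ell+1}=\mathrm{Upd}_\ell\Big(p_v^\ell,\,r_v^\ell,\,\mathrm{Agg}_\ell\{\!\!\{(p_u^\ell,r_u^\ell):uv\in E\}\!\!\}\Big).$$

A backbone GNN updates $x_v^\ell$ in the same way from the triples $(x_u^\ell,p_u^\ell,r_u^\ell)$, and an order-invariant readout gives the output. As in Verma et al. (2025), the update and aggregation maps are arbitrary, and a layer may use several filtrations. All maps in our constructions have finite domains.

A *persistence layer* is a layer that uses $r^\ell$. The other layers are *plain*: they are the message-passing layers of Dwivedi et al. (2022). The *persistence depth* of a model is its number of persistence layers. Its *width* is the largest number of filtrations in one layer.

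A *run* is an execution with some choice of tie-breaking, which may change from one filtration to the next. For a graph class $\mathcal C$, let $\mathcal C_n$ consist of its graphs with at most $n$ nodes.

**Definition 2.1.** A model is *complete* on $\mathcal C_n$ if, for all $G,G'\in\mathcal C_n$ and all runs on them, the two outputs are equal exactly when $G\cong G'$.

Thus a complete model gains nothing from accidental differences between runs. Composing it with a suitable final map computes any isomorphism-invariant function on $\mathcal C_n$ exactly.

## 3. Benefits of ties

This section gives the two tools behind our constructions. Proofs are in Appendix C.

Call a node set *visible* if membership in it is a function of the current positional embedding.

**Lemma 3.1 (Leader election).** *Let $T\subseteq U$ be visible. One filtration suffices to mark exactly one node of $T$ in every component of $G[U]$ that meets $T$.*

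We call this operation $\mathrm{Elect}(T,U)$, and the marked nodes *leaders*. Tie-breaking decides which nodes they are.

Completeness does not require distinct embeddings for all nodes. A coloring is *centered* if every nonempty connected node set contains a node whose color occurs only once in that set (Nešetřil & Ossona de Mendez, 2006).

**Lemma 3.2 (Centered embeddings suffice).** *Suppose that a model has finitely many positional embeddings on $\mathcal C_n$, and that they form a centered coloring at the end of every run. Then $2n$ further plain layers and a readout make it complete on $\mathcal C_n$.*

For example, apply $\mathrm{Elect}(T,V)$ a total of $n$ times, where $T$ is the set of nodes not yet elected. Nodes in the same component are elected at different times. Hence persistence depth $n$ and width one give a complete model on all graphs with at most $n$ nodes.

## 4. Complete models of constant persistence depth

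To remove the dependence on $n$, many leaders must be elected at once. The difficulty is that a component yields only one leader, so the network must first break enough symmetry to describe subgraphs with many components. Both models below ignore the base encoding and use $O(n)$ plain layers per persistence layer.

**Theorem 4.1 (Bounded degree).** *Let $\Delta\ge2$, and let $\mathcal C$ be the class of graphs of maximum degree at most $\Delta$. For every $n$, some PiPE model of persistence depth $3\Delta-2$ and width at most $2\Delta^2-2\Delta+1$ is complete on $\mathcal C_n$.*

For molecular graphs of degree at most four, this is ten persistence layers with at most 25 filtrations each. Computing the filtrations one at a time gives a model of width one and persistence depth at most $6\Delta^3$.

The proof gives all nodes of a component distinct embeddings. Elections cannot do this in constant depth when degrees are unbounded, as the leaves of a large star show. Our main result instead constructs a centered coloring.

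**Theorem 4.2 (Excluded topological minors).** *Let $h\ge3$, and let $\mathcal C$ be the class of graphs with no subdivision of $K_h$. For every $n$, some PiPE model of persistence depth at most $\frac52h^2$ and width $n^{O(h^2)}$ is complete on $\mathcal C_n$.*

The model has two stages.

**Removing balls.** It elects leaders, removes balls of every radius around them, and repeats on what remains. After $O(h^2)$ rounds, any part of the graph that is still highly symmetric is attached to many disjoint connected sets. These sets could carry the paths of a subdivision of $K_h$, so certain groups of equally colored nodes must be small.

**Splitting the small groups.** Another $h^2$ rounds of elections split all these groups in parallel. We then show that a walk which ends in the smallest color class it visits is determined by its start and its colors. This forces the coloring to be centered.

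### 4.1 Analysis

We first compare PiPE with the WL hierarchy. For every $k$, Cai et al. (1992) construct two non-isomorphic attributed graphs of maximum degree three that $k$-WL does not distinguish. Theorem 4.1 and the example after Lemma 3.2 therefore give the following.

**Corollary 4.3 (PiPE and $k$-WL).** *For any base encoding:*

- **S1.** *For every $k$, a model of persistence depth 7 and width at most 13 separates, in all runs, two graphs that $k$-WL does not distinguish.*
- **S2.** *Any two non-isomorphic graphs are separated, in all runs, by a model of width one.*

Proposition 4.3 of Verma et al. (2025) states that random-walk PiPE fails on a pair that 3-WL separates. By S2, this does not hold for the architecture with node-level pairs. Its proof compares diagrams as multisets and does not track which node receives which pair.

Next, we show that our depth bounds are optimal up to constant factors, and that the bijection is needed.

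**Theorem 4.4 (Lower bounds).** *For every $k\ge1$, there are non-isomorphic, unattributed, $(15k-7)$-regular bipartite graphs $G_k,G_k'$ on $30k$ nodes with the following properties. Let the base encoding be constant, or the random-walk encoding of any length.*

- **S1.** *If ties are broken by node index, no model of persistence depth less than $k/3$ separates them, whatever its width and number of plain layers.*
- **S2.** *If $r_v^\ell$ is replaced by a function of $p_v^\ell$ and the diagrams as multisets, no model of any depth separates them.*

*Consequently, for these encodings and large $n$, completeness requires persistence depth at least $\frac13\lfloor\Delta/15\rfloor$ for maximum degree $\Delta$, and at least $\frac13\lfloor h^2/120\rfloor$ for graphs with no subdivision of $K_h$.*

## 5. Conclusion and Limitations

Assigning persistence pairs to nodes gives PiPE the ability to elect leaders. This makes it complete, at constant persistence depth, on every class that excludes a topological minor. The required depth is linear in the maximum degree and quadratic in the order of the excluded clique.

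These results concern expressivity, and we make no claim about what training finds. The models depend on $n$, and their hidden states are not equivariant. Their update and readout maps are not shown to be efficient, so no isomorphism algorithm follows.

We keep the death time $\infty$ distinct from the filtration values, as Verma et al. (2025) do in their definition. Replacing it by a larger constant is harmless, but our proofs do not cover replacing it by the largest value attained on the graph. Finally, we do not know whether the width in Theorem 4.2 can be made independent of $n$.

## A. Related works

**Persistent homology on graphs.** PiPE takes its node-level vectorization from Horn et al. (2022), who show that their layer exceeds 1-WL. Immonen et al. (2023) characterize the power of color-based diagrams, and note that injective vertex filtrations can give isomorphic graphs different diagrams. Ballester & Rieck (2024) match the folklore $k$-WL test using filtrations computed from that test's own colors. Ji et al. (2025) and Franco et al. (2026) enrich the diagrams, and the latter give a condition under which ties do not affect their descriptor. These works do not use ties as a source of expressivity. We know of no earlier completeness theorem for these architectures at constant persistence depth.

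**Symmetry breaking.** Random features and individualization make GNNs universal (Abboud et al., 2021; Franks et al., 2023). Soeteman et al. (2026) study GNNs whose output does not depend on the identifiers supplied. In those works the identifiers come from outside the network. Here they must be built from a constant number of rounds of adversarial elections. Kiefer & Neuen (2024) study the depth of individualization combined with splitting into components. Our elections differ in acting on arbitrary visible subgraphs. The proof of Theorem 4.1 builds a distance-two coloring, whose role in anonymous networks is established by Emek et al. (2014).

**Excluded topological minors.** A fixed level of WL is complete on each proper minor-closed class (Grohe, 2017). This fails for topological minors (Cai et al., 1992), although isomorphism remains tractable (Grohe & Marx, 2015). We borrow two ideas from Grohe et al. (2020) and Neuen (2022): splitting small color classes, and building a subdivision from disjoint paths through large ones. Lemma C.1 adapts the repeated breadth-first layering of Wagner (1964); see also Illingworth & Wood (2024). Our proofs use no structure theorem.

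## B. Stable colorings

Fix $\mathcal C$ and $n$. Our models start from a constant positional embedding and retain everything they compute. Only finitely many embeddings occur, and we call them *colors*.

To *stabilize* is to apply $2n$ plain layers with injective updates, that is, $2n$ rounds of 1-WL. On the disjoint union of two graphs from $\mathcal C_n$, refinement stops within $2n$ rounds. Hence, for the resulting coloring $c$, there are numbers $d(a,b)$ such that every node of color $a$, in every run on every graph of $\mathcal C_n$, has exactly $d(a,b)$ neighbors of color $b$.

Let $Q$ be the graph on all colors that occur, with an edge $ab$ when $d(a,b)>0$. Loops are allowed. Since $Q$ is a fixed finite graph, any choices made on it can be built into later layers. Induction on length gives the following.

> **(B1)** Every walk in $Q$ from $c(u)$ is the color sequence of a walk from $u$. In particular, if $c(u)=c(u')$, every walk from $u$ has a *copy* from $u'$ with the same color sequence.

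The colors of a component of an input graph thus form a whole component of $Q$, which therefore has at most $n$ colors. For each component of $Q$, fix one graph component, in one run, with these colors. Let the *size* $s(a)$ be its number of nodes of color $a$.

For a connected set $S$ in $Q$, let $V_S$ be the set of nodes with colors in $S$. An *$S$-piece* is the node set $K$ of a component of $G[V_S]$. We write $K_a$ for its nodes of color $a$.

> **(B2)** For $a,b\in S$, the set $K_a$ is nonempty, each of its nodes has $d(a,b)$ neighbors in $K_b$, and $|K_a|/|K_b|=s(a)/s(b)$.

The first claim follows from (B1), and the second holds because $K$ is a component. Counting edges then gives $|K_a|d(a,b)=|K_b|d(b,a)$. The sizes satisfy the same equations, and $S$ is connected, which gives the third claim.

## C. Proofs

### C.1 Proof of Lemma 3.1

Let $f$ be $0$ on $T$, $1$ on $U\setminus T$, and $2$ elsewhere. Its sublevel graph at $\alpha=1$ is $G[U]$. Mark $v$ when $f(v)=0$ and $\delta(v)>1$. By (E), each component of $G[U]$ that meets $T$ has exactly one marked node. ∎

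A further $n$ plain layers give each node of such a component its distance in $G[U]$ to the leader.

### C.2 Proof of Lemma 3.2

Let the backbone keep $x_v$ unchanged until the end, and then stabilize the pairs $(x_v,p_v)$. A refinement of a centered coloring is centered. We claim that two graphs with centered colorings, the same color counts $N_a$, and the same numbers $d(a,b)$ have a color-preserving isomorphism.

We use induction on the number of colors, the empty case being trivial. If the colors present induce a disconnected graph $Q$, we treat its components separately. Otherwise, choose $a$ with $N_a$ smallest.

By (B2), the color counts in any component of either graph are proportional to the $N_b$. Some color occurs once in that component, so $a$ occurs exactly once. Hence both graphs have $N_a$ components, each with $N_b/N_a$ nodes of color $b$.

Match the components arbitrarily, and delete the node of color $a$ from each. Each matched pair now satisfies the hypothesis with fewer colors, so it is isomorphic. The isomorphism extends to the deleted nodes, because each is adjacent exactly to the nodes of its component whose color $b$ has $d(b,a)=1$. This proves the claim.

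The final color histogram therefore determines the isomorphism type of the attributed graph. The readout returns this type. ∎

### C.3 Proof of Theorem 4.1

Each round consists of one persistence layer of elections, the computation of distances to the leaders, and stabilization.

**(1) Making color classes independent.** In the first round all nodes have the same color, and we apply $\mathrm{Elect}(V,V)$. In each of the next $\Delta-1$ rounds, partition the current $Q$ into $\Delta+1$ independent sets, ignoring loops. This is possible because each color has at most $\Delta$ neighbors. For each set, apply $\mathrm{Elect}(U,U)$, where $U$ consists of the nodes with those colors.

In each of these $\Delta$ rounds, every component of every color class gets a leader. The leader is separated from all its neighbors of the same color. Every other node is separated from a neighbor of the same color that is closer to the leader. So the number of equally colored neighbors of a node drops whenever it is positive. After $\Delta$ rounds, $Q$ has no loops.

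**(2) Reducing to matchings.** In each of the next $2\Delta-2$ rounds, partition the edges of the current $Q$ into induced matchings. Each edge conflicts with at most $2\Delta(\Delta-1)$ others, so a greedy partition uses at most $2\Delta^2-2\Delta+1$ matchings. This number is at least $\Delta+1$.

Name the ends of each edge $ab$ so that $d(b,a)\ge d(a,b)$. For each matching, apply $\mathrm{Elect}(T,U)$, where $U$ consists of the nodes whose colors it covers and $T$ of those with the colors named $a$. The components of $G[U]$ are the $\{a,b\}$-pieces of its edges, and they are bipartite.

Give an edge $uv$ of $G$ the weight $d(c(u),c(v))+d(c(v),c(u))$, which is at most $2\Delta$. Refinement never increases either term. Suppose that the weight exceeds 2, so that $d(b,a)\ge2$ for the corresponding edge $ab$. By bipartiteness, we may assume that $v$ is one step farther than $u$ from the leader of their piece.

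- If $u$ is not the leader, it has a neighbor closer to the leader. That neighbor had the color of $v$ and now has a different one, so the first term drops.
- If $u$ is the leader, it had color $a$. It is now the only neighbor of $v$ with its color, so the second term drops from $d(b,a)\ge2$ to 1.

After $2\Delta-2$ rounds, every nonzero $d(a,b)$ equals 1. By edge counting, all colors in a component of $G$ occur equally often. The color of its first-round leader occurs once, so all its nodes have distinct colors. Lemma 3.2 completes the proof. ∎

### C.4 Proof of Theorem 4.2

Put $q=\binom h2$ and $m=3q$.

**(1) Removing balls.** We define visible sets $U_\sigma$ for sequences $\sigma$ over $\{1,\dots,n\}$, starting from $U_\emptyset=V$. In persistence layer $j=1,\dots,m$, apply $\mathrm{Elect}(U_\sigma,U_\sigma)$ for every $\sigma$ of length $j-1$. Each $v\in U_\sigma$ records its distance $\rho_\sigma(v)$ in $G[U_\sigma]$ to its leader, and we put

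$$U_{\sigma i}=\{v\in U_\sigma:\rho_\sigma(v)\ge i\},\qquad i=1,\dots,n.$$

This stage has width at most $n^{m-1}$. Stabilize at its end. For the rest of the proof, $c$, $Q$, $s$ and pieces refer to the resulting coloring.

**Lemma C.1.** *Let $K$ be a piece in which no color occurs exactly once. There are pairwise disjoint connected sets $B_1,\dots,B_m$, disjoint from $K$, and colors $b_1,\dots,b_m$ of $K$, such that every node of $K_{b_j}$ has a neighbor in $B_j$.*

*Proof.* Suppose that $K\subseteq U_\sigma$ for some $\sigma$ of length $j-1$, and that $B_1,\dots,B_{j-1}$ avoid $U_\sigma$. This holds for $j=1$.

Let $Y$ be the component of $G[U_\sigma]$ containing $K$. Its leader is its only node with $\rho_\sigma=0$. The leader thus has a unique color in $Y$, and so lies outside $K$. Hence $i=\min_{v\in K}\rho_\sigma(v)$ is at least 1.

Let $B_j=\{v\in Y:\rho_\sigma(v)<i\}$, which is connected. Let $b_j$ be the color of a node of $K$ with $\rho_\sigma=i$. Colors record $\rho_\sigma$, so every node of $K_{b_j}$ is at distance $i$ from the leader and has a neighbor in $B_j$. Finally, $U_{\sigma i}$ contains $K$ and avoids $B_1,\dots,B_j$, so the induction continues. ∎

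**(2) Using the excluded subdivision.** Call a color $b$ *heavy for $a$* if $s(b)\ge h\,s(a)$.

**Lemma C.2.** *Let $a_0,\dots,a_t$, with $t\ge0$, be a path of distinct colors in $Q$ whose inner colors $a_1,\dots,a_{t-1}$ are heavy for $a_0$. Then every $\{a_0,\dots,a_t\}$-piece $K$ satisfies $\min\{|K_{a_0}|,|K_{a_t}|\}<h$.*

*Proof.* Suppose not. By (B2), every color of $K$ then occurs at least $h$ times, so Lemma C.1 applies. Among its $3q$ indices, there are $q$ with $b_j=a_0$, or $q$ with $b_j=a_t$, or $q$ for which $b_j$ is an inner color.

In the first two cases, choose $h$ nodes of $K$ of that color. Each has a neighbor in each of the $q$ sets $B_j$. Joining every pair through its own set gives a subdivision of $K_h$, a contradiction.

In the third case $t\ge2$. Consider the network with layers $K_{a_0},\dots,K_{a_{t-1}}$ and the edges of $G$ directed from each layer to the next. Every node in the first layer supplies $h$ units, every other node has capacity one, and the last layer absorbs the flow. Let each node before the last layer divide its flow equally among its neighbors in the next layer. By (B2), each node in layer $i\ge1$ carries

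$$\frac{h\,|K_{a_0}|}{|K_{a_i}|}=\frac{h\,s(a_0)}{s(a_i)}\le1$$

units. This flow is feasible, so there is an integral flow of the same value. It gives $h$ paths from every node of $K_{a_0}$. Each path visits every inner color, and all the paths are disjoint apart from their starting nodes.

Choose $h$ branch nodes in $K_{a_0}$. Give each pair of them its own index $j$ with $b_j$ inner, and one unused path from each of its two nodes. Follow the two paths until they reach color $b_j$, and join them through $B_j$. The resulting $q$ paths are internally disjoint, again giving a subdivision of $K_h$. ∎

**(3) Splitting the small groups.** For each color $a$, consider the subgraph of $Q$ induced by $a$ and the colors heavy for $a$. Let $R_a$ be its component containing $a$. Fix a depth-first search tree of $R_a$ rooted at $a$, and let $P_a(b)$ be the tree path from $a$ to $b$. Because the tree is depth-first, the two ends of any edge of $R_a$ lie on a common path $P_a(b)$.

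A *task* is a pair $(S,\tau)$ consisting of a connected set of colors and a target color $\tau\in S$. For each $a$ we use the following tasks.

- **Inner tasks:** $(P_a(b),a)$, for each $b\in R_a$.
- **Exit tasks:** $(P_a(b)\cup\{b'\},b')$, for each edge $bb'$ of $Q$ with $b\in R_a$ and $b'\notin R_a$.
- **The root task:** $(S_a,a)$, where $S_a$ is the component containing $a$ of the subgraph of $Q$ induced by the colors of size at least $s(a)$.

In each of $h^2$ persistence layers, and for each task, apply $\mathrm{Elect}(T,V_S)$. Here $T$ consists of the nodes of color $\tau$ not yet elected in that task. Nodes record when they are elected in each task. Then stabilize, and call the resulting refinement of $c$ the *final coloring* $c'$.

Each component of $Q$ has $O(n^3)$ tasks, and tasks from different components can share a filtration. The whole model thus has width $n^{O(h^2)}$ and persistence depth $3\binom h2+h^2\le\frac52h^2$.

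**Lemma C.3.** *In every piece of an inner or exit task, the nodes of the target color have distinct final colors.*

*Proof.* It suffices to show that there are at most $h^2$ such nodes, since they are then all elected, at different times. Lemma C.2 applies to both kinds of task.

For an inner task, $|K_a|\le|K_b|$, so $|K_a|<h$. For an exit task, $b'$ is not heavy for $a$, as otherwise it would belong to $R_a$. So either $|K_{b'}|<h$, or $|K_a|<h$ and $|K_{b'}|<h|K_a|<h^2$. ∎

**(4) Walks that end in their smallest color.**

**Lemma C.4.** *Let $w_0,\dots,w_t$ and $w'_0,\dots,w'_t$ be walks with $w_0=w_0'$ and the same sequence of final colors. If $s(c(w_t))\le s(c(w_i))$ for all $i$, then $w_t=w'_t$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Put $a=c(w_0)$. Let $j\ge1$ be the first index for which $c(w_j)$ is not heavy for $a$. It exists because $s(c(w_t))\le s(a)$. It suffices to prove $w_j=w_j'$, since the induction hypothesis then applies to the rest of the walks.

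The colors of $w_0,\dots,w_{j-1}$ lie in $R_a$. The color of $w_j$ is either $a$ or outside $R_a$.

For each $i\le j$ with $c(w_i)\in R_a$, use (B1) to choose a walk $W_i$ from $w_i$ whose $c$-colors follow the tree path back to $a$. Let $u_i$ be its last node. By (B1) for $c'$, it has a copy $W_i'$ from $w_i'$ with the same final colors. Let $u_i'$ be the last node of this copy. Then $c'(u_i)=c'(u_i')$, and both nodes have $c$-color $a$.

We claim that $u_i=u_i'$ for all these $i$. For $i=0$, both nodes are $w_0$. Suppose that $u_i=u_i'$, where $i<j$ and $c(w_{i+1})\in R_a$. The colors $c(w_i)$ and $c(w_{i+1})$ lie on a common path $P_a(b)$.

The walks $W_i$ and $W_{i+1}$, together with the edge $w_iw_{i+1}$, connect $u_i$ to $u_{i+1}$ using only colors of $P_a(b)$. Their primed versions connect $u_i'=u_i$ to $u_{i+1}'$ in the same way. Thus $u_{i+1}$ and $u_{i+1}'$ are target nodes in one piece of an inner task. Lemma C.3 shows that they are equal, proving the claim.

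If $c(w_j)=a$, then $w_j=u_j=u_j'=w_j'$. Otherwise, take the exit task with $b=c(w_{j-1})$ and $b'=c(w_j)$. Both $w_j$ and $w_j'$ lie in its piece containing $u_{j-1}=u_{j-1}'$. Lemma C.3 again gives $w_j=w_j'$. ∎

**(5) The final coloring is centered.** Let $X$ be a nonempty connected node set. Choose $v\in X$ minimizing $s(c(v))$, and put $a=c(v)$. Then $X$ lies in a piece $K$ of the root task $(S_a,a)$. Let $z$ be the first leader elected in $K$ for this task. Its final color is unique in $K$. Choose a walk from $z$ to $v$ inside $K$.

Suppose that $v'\in X$ has $c'(v')=c'(v)$. Copy the reversed walk from $v'$, preserving final colors. The copy uses only $c$-colors in $S_a$, so it stays in $K$, and it therefore ends at $z$.

We now have walks from $z$ to $v$ and from $z$ to $v'$ with the same final colors. No $c$-color on them has size below $s(a)$. Lemma C.4 gives $v=v'$. Hence $c'$ is centered, and Lemma 3.2 completes the proof. ∎

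### C.5 Proof of Theorem 4.4

**Construction.** There are five non-isomorphic symmetric $2$-$(15,7,3)$ designs (Nandi, 1946). Their incidence graphs are connected and determine the designs up to duality. So two of them have non-isomorphic incidence graphs $F$ and $F'$.

Let $N$ and $N'$ be their incidence matrices. Both have all row and column sums equal to 7, and both satisfy $NN^\top=N^\top N=4I+3J$, where $J$ denotes an all-ones matrix. Define $G_k$ and $G_k'$ by the $15k\times15k$ biadjacency matrices

$$J-\mathrm{diag}(N,\dots,N,N)\qquad\text{and}\qquad J-\mathrm{diag}(N,\dots,N,N').$$

Their common node set consists of $k$ *blocks*, each with 15 nodes on either side. Number the nodes block by block. The graphs differ only inside the last block.

Both graphs are $(15k-7)$-regular, and they are connected because $15k-7>15k/2$. An isomorphism would therefore preserve or swap the two sides. It would then identify the bipartite complements, which are $k$ copies of $F$, and $k-1$ copies of $F$ together with $F'$. Hence $G_k\not\cong G_k'$.

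For either biadjacency matrix $M$,

$$MM^\top=M^\top M=(15k-14)J+I_k\otimes(4I+3J).$$

Every power of this matrix has constant diagonal, and there are no closed walks of odd length. So all nodes of both graphs have the same random-walk encoding, at every length.

**S1.** Order nodes by filtration value and then by index. Order edges by value, then by smaller endpoint index, then by larger endpoint index.

The *history* of a node is the list of all its features so far. For $j\le k-1$, let $I(j)$ be the following statement: every node has the same history in both graphs, and outside the first $j$ blocks the history depends only on the side. Initially $I(0)$ holds.

Message passing preserves $I(j)$. A node in the first $j$ blocks has the same neighbors in both graphs. Any other node is adjacent to all opposite nodes in those blocks, and to exactly $15(k-j)-7$ further opposite nodes.

We now show that computing persistence turns $I(j)$ into $I(j+3)$, provided that $j+3\le k-1$. Call the first $j+3$ blocks the *front* and the others the *back*. Fix any filtration $f$ of the layer.

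Let $v$ be a back node, $vw$ its first edge, and $vw'$ any other edge at $v$. One of the blocks $j+1,j+2,j+3$ contains neither $w$ nor $w'$. Choose a node $u$ in that block on the side of $v$. Then $u$ is adjacent to $w$ and $w'$, has $f(u)=f(v)$, and has a smaller index than $v$. Therefore $u$ precedes $v$, $uw$ precedes $vw$, and $uw'$ precedes $vw'$. This has three consequences.

1. The path $v,w,u,w'$ is present before $vw'$ is inserted. So every edge at a back node, except its first, is a cycle edge.
2. When $vw$ is inserted, $v$ is isolated and the component of $w$ contains the earlier node $u$. So $vw$ is not a cycle edge, and $v$ dies at time $f(vw)$.
3. The node $w$ is in the front, because $vw$ is neither its first edge nor a cycle edge. It is thus the opposite front node that lexicographically minimizes $(\max\{f(v),f(w)\},w)$. This depends only on the side of $v$.

Back nodes are therefore attached as leaves and die when they are attached. The algorithm treats the front exactly as if the back were absent, and so does the same there in both graphs.

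The pair of a back node depends only on its side. The pair of an edge between front and back depends only on its front end. All edges within the back are cycle edges of one common value, and every back node meets $15(k-j-3)-7$ of them. These statements hold simultaneously for all filtrations of the layer, which proves $I(j+3)$.

If the persistence depth is $L<k/3$, then $3L\le k-1$, so $I(3L)$ holds at the end. Every readout then gives the same output on both graphs.

**S2.** Suppose that all nodes of both graphs have the same features, as they do initially. Every filtration is then constant. Its diagrams depend only on the numbers of nodes, edges and components, which agree. So all nodes receive the same $r_v^\ell$, and by regularity they still have the same features after message passing.

**The two depth bounds.** We may assume that the stated bounds are positive. For $k=\lfloor\Delta/15\rfloor$, both graphs have degree at most $\Delta$.

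Next, consider a subdivision of $K_h$ in a bipartite graph, with $i$ branch nodes on one side. Every pair of branch nodes on the same side needs its own subdividing node. The graph therefore has at least

$$h+\binom i2+\binom{h-i}2>\frac{h^2}4$$

nodes. For $k=\lfloor h^2/120\rfloor$ we have $30k\le h^2/4$, so neither $G_k$ nor $G_k'$ contains such a subdivision. In both cases, S1 shows that a complete model has persistence depth at least $k/3$ once $n\ge30k$. ∎
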